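# Posterior contraction under scale-mixed inverse-Wishart priors at singular covariance matrices: a square-root law and a rank-adaptive prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scale mixtures of inverse-Wishart (IW) priors were designed for variance components that may be close to zero. Their growing-dimension theory, however, concerns well-conditioned matrices, where they contract at the same rate as the IW prior. We study the normal hierarchical model with $n$ groups, $q$ responses, known Gaussian noise and a low-rank random-effects covariance matrix $\Sigma_0$. For $q=o(n)$, the standard priors turn out to be polynomially far apart.

If $\Sigma_0=0$ and $q\gg\log^2 n$, a prior with $d$ independent scales, each with a power-law density at the origin, has posterior squared Frobenius error of exact order $\sqrt d\,q/n$. For $\Sigma_0$ of bounded rank and norm, the exact order is $q^{3/2}/n$ under the Huang–Wand prior ($q\gg\log^2n$, uniformly random eigenvectors) and $q^{5/4}n^{-3/4}$ under a fixed IW prior ($q\ge n^{1/3}$). Under the matrix-$F$ prior the error is at least of order $q^2/n$ as $q\to\infty$.

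In contrast, a conditionally conjugate mixture with one small scale attains the minimax rate $rq/n$ at every bounded $\Sigma_0$ of unknown rank $1\le r=O(q/\log n)$, for $q\le n/2$. It needs no tempering and loses no logarithmic factor. We also obtain rates for $q\gg n$ under strong factors, and for the random effects themselves.

## 1. Introduction

A Bayesian hierarchical model with several responses needs a prior for the covariance matrix of its random effects. The conjugate choice is the inverse-Wishart (IW) distribution. Gelman (2006) showed that its one-dimensional version distorts inference when the true variance is small, and proposed the half-$t$ prior, which is a scale mixture of conjugate priors.

Two multivariate extensions are in common use. The diagonal scale-mixed IW (DSIW) priors of O'Malley and Zaslavsky (2008) and Huang and Wand (2013) give each response its own random scale. The matrix-$F$ prior of Mulder and Pericchi (2018) mixes over a full scale matrix.

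Sarkar, Khare and Ghosh (2023) proved that both extensions contract at the spectral-norm rate $\sqrt{q/n}$ for a well-conditioned error covariance matrix when $q=o(n)$. The unmixed IW prior has the same rate (see also Lee and Lee, 2018), and Sarkar, Khare, Ghosh and Wand (2023) obtain Bernstein–von Mises limits for these priors. This theory does not say whether mixing helps near the boundary, which is where it was meant to help, or which mixture should be used. Sarkar, Khare and Ghosh also ask for low-rank versions of the priors that remain consistent for $q\gg n$.

We address these questions in the normal hierarchical model with known Gaussian noise. Suppose that $q=o(n)$ and that the random-effects covariance matrix has bounded rank and norm. Under the hyperparameter conditions of Sections 3 and 4, posterior draws have the following errors.

| Prior | Order of $\Vert\Sigma-\Sigma_0\Vert_F^2$ | Further conditions |
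|---|---|---|
| Matrix-$F$ | at least $q\cdot q/n$ | $q\to\infty$ |
| IW with fixed scale | exactly $(nq)^{1/4}\cdot q/n$ | $q\ge n^{1/3}$ |
| DSIW, including Huang–Wand | exactly $q^{1/2}\cdot q/n$ | $q\gg\log^2n$, uniformly random eigenvectors |
| One small global scale | at most $q/n$, the minimax rate | $q\ge\log n$ |

In the first three rows, the leading factor counts spurious eigenvalues of size at least a constant times $\sqrt{q/n}$. Diagonal mixing therefore improves on the IW prior by exactly $(n/q)^{1/4}$, while matrix-$F$ mixing is worse than no mixing once $q\gg n^{1/3}$. Behind the table is a square-root law: at $\Sigma_0=0$, a prior with $d$ free scales pays exactly the factor $\sqrt d$. The last row is a low-rank version of the scale-mixed priors. It adapts to growing ranks, and it is consistent in relative error for $q\gg n$ when the factors are strong.

Earlier rank-adaptive posteriors use explicit factorizations or priors on the rank. Gao and Zhou (2015) and Pati et al. (2014) treat sparse factor models. Han (2021) treats trace regression under a restricted isometry condition, up to a logarithmic factor. Mauri and Dunson (2026) obtain spectral-norm adaptation for overfitted factorizations.

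The closest work to our positive results is Dalalyan (2020). His spectral Student prior, also used by Yang et al. (2018), is the marginal law of the random effects under an IW prior. His bound concerns the posterior mean and carries a logarithmic factor, and his control of individual draws requires tempering. Our bounds concern the whole, ordinary posterior. The main step is to show that, once the truth is averaged over rotations, rank $r$ costs the prior $r^2\log(nq)$ instead of the usual $r(n+q)\log(nq)$.

Section 2 sets up the model and Section 3 the priors. Sections 4 and 5 give contraction rates for the covariance matrix and the random effects. Section 6 gives the exact rates and lower bounds. All proofs are in Section 7, and Section 8 lists what remains open.

*Notation.* Eigenvalues $\lambda_j(\cdot)$ and singular values $s_j(\cdot)$ are in decreasing order. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the trace inner product. Limits are taken as $n\to\infty$ with $q=q_n$. The constants $c,C$ depend only on fixed hyperparameters and on the constants in the assumptions. Throughout,
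$$\rho=\sqrt{q/n},\qquad L=\log(nq).$$

## 2. Preliminaries and model formulation

The working model is
$$Y=\Theta+E\in\mathbb R^{n\times q},\qquad \text{rows of }\Theta\mid\Sigma\ \overset{iid}{\sim}N_q(0,\Sigma),\tag{1}$$
where $E$ has independent $N(0,1)$ entries. Any known error covariance can be reduced to this case by a change of coordinates. A regression term $XB$ with a flat prior on $B$ can be added: for inference on $\Sigma$, projecting it out replaces $n$ by $n-\operatorname{rank}X$.

The true data-generating mechanism is $Y=\Theta_0+E_0$, with $E_0$ standard Gaussian. In Sections 4 and 6, the rows of $\Theta_0$ are i.i.d. $N_q(0,\Sigma_0)$, independent of $E_0$, and $\Sigma_0$ may be singular. In Section 5, $\Theta_0$ is an arbitrary matrix.

**Definition 2.1 (Soft rank).** For $A\succeq0$, let $N(A)=\sum_j\min\{1,\lambda_j(A)/\rho\}$. The soft rank of the truth is $r_*=1+N(\Sigma_0)$. For a given matrix $\Theta_0$ it is $r_*=1+N(\Theta_0^T\Theta_0/n)$.

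The level $\rho$ is the detection threshold for a single factor (Onatski, Moreira and Hallin, 2013). A truth of rank $r$ has $r_*\le r+1$.

**Definition 2.2 (Contraction rates).** Let $\mathbb Q$ be the joint law of the truth, the data and one posterior draw. We write $V_n\lesssim_P\epsilon_n$ if $V_n/\epsilon_n$ is tight under $\mathbb Q$. Equivalently, the expected posterior probability of $\{V_n>M_n\epsilon_n\}$ tends to zero for every $M_n\to\infty$. We write $V_n\gtrsim_P\epsilon_n$ if $\epsilon_n/V_n$ is tight, and $V_n\asymp_P\epsilon_n$ if both hold.

**Definition 2.3 (Random orientation).** The truth is in random orientation if $(\Theta_0,\Sigma_0)$ is replaced by $(U\Theta_0V^T,V\Sigma_0V^T)$, where $U$ and $V$ are independent Haar orthogonal matrices included in $\mathbb Q$.

In model (1), the rotation $U$ does not affect the law of any loss considered below. Neither does $V$ if the prior on $\Sigma$ is orthogonally invariant. For such priors, a statement in random orientation therefore holds in every fixed orientation.

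## 3. Prior and posterior distributions

Put $\nu_q=\nu+q-1$. Every prior considered here has the form $\Sigma\mid\Delta\sim IW(\nu_q,\Delta)$. That is, $\Omega=\Sigma^{-1}$ has conditional density
$$c_{q,\nu}\,|\Delta|^{\nu_q/2}\,|\Omega|^{(\nu-2)/2}\exp\{-\operatorname{tr}(\Delta\Omega)/2\}.\tag{2}$$

### 3.1. The IW, DSIW and matrix-$F$ priors

The *fixed IW prior* has $\Delta=\tau I$ for a constant $\tau>0$.

For $1\le d\le q$, divide the responses into $d$ blocks, each of size at least $\lfloor q/d\rfloor$. The *$d$-scale prior* takes $\Delta$ diagonal and equal to $\delta_g$ on block $g$, where the $\delta_g$ are independent with densities $\pi_g$. The case $d=q$ is the DSIW prior. If all $\pi_g$ coincide, then the prior law of each variance, and that of the correlation matrix, do not depend on $d$.

The *matrix-$F$ prior* has $\Delta\sim W_q(\nu^*,\psi I)$, with $\psi>0$ fixed and $q\le\nu^*=O(q)$. The marginal density of $\Sigma$ is proportional to
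$$|\Sigma|^{(\nu^*-q-1)/2}\,|\psi I+\Sigma|^{-(\nu^*+\nu_q)/2}.\tag{3}$$

### 3.2. The low-rank IW prior

The *low-rank IW (LR-IW) prior* is
$$\Delta=\tau I,\qquad \tau\sim\text{Gamma}\big(\text{shape }\alpha,\ \text{rate }(nq)^2\big),\tag{4}$$
with $\alpha>0$ fixed. IW priors with one random scale appear in Bouriga and Féron (2013). The feature used here is the size of that scale, which depends only on the dimensions. For $\nu=2$ and $\alpha=1/2$, the standard deviations are half-$t$ and the correlations are uniform, as under the Huang–Wand prior.

### 3.3. Posterior distributions

Let $K=I+\Sigma$ and $K_0=I+\Sigma_0$. Standard conjugate calculations give
$$\Theta\mid Y,\Sigma,\Delta\ \overset d=\ Y\Sigma K^{-1}+G(\Sigma K^{-1})^{1/2},\qquad \Sigma\mid Y,\Theta,\Delta\sim IW(\nu_q+n,\Delta+\Theta^T\Theta),\tag{5}$$
with $G$ standard Gaussian. Under (4) the conditional law of $\tau$ is again gamma, so every step of the Gibbs sampler is standard.

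## 4. Posterior contraction rates for $\Sigma$

**Assumption 1.** The parameter $\nu\ge2$ is fixed. For $d$-scale priors, there are constants $\alpha,c_1,c_2>0$ such that $c_1x^{\alpha-1}\mathbf 1\{x\le c_1\}\le\pi_g(x)\le c_2x^{\alpha-1}$ for all $g$ and $x>0$.

This covers the Huang–Wand prior with its default $\nu=2$, and the truncated-normal and uniform DSIW priors. It does not cover log-normal mixing.

**Assumption 2.** $\|\Sigma_0\|=O(1)$.

No lower bound on the eigenvalues and no eigenvalue gap is required.

**Assumption 3.** $q=o(n)$.

This is the growth condition of Sarkar, Khare and Ghosh (2023).

**Theorem 4.1 (Contraction rate for $d$-scale priors).** *Consider a $d$-scale prior under Assumptions 1–3, and suppose that $R:=(r_*^2+d)L=o(n)$. If $d>1$, let the truth be in random orientation. Then*
$$\|\Sigma-\Sigma_0\|_F^2\lesssim_P\frac{q\sqrt R+R}{n}.$$

Up to logarithms the rate is $(r_*+\sqrt d)\,q/n$. Section 6 shows that the term $\sqrt d$ cannot be removed. For the LR-IW prior, the logarithm in the leading term disappears.

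**Theorem 4.2 (Contraction rate for the LR-IW prior).** *Consider the prior (4) under Assumption 1, and let $\|\Sigma_0\|\le(nq)^c$ for a constant $c$. For any sequence $q$, the number of eigenvalues of $\Sigma$ above $1/n$ is $\lesssim_Pr_*$. Moreover:*

*(a) If $q\le n/2$ and Assumption 2 holds, then*
$$\|\Sigma-\Sigma_0\|_F^2\lesssim_P\frac{r_*q+r_*^2L}{n}.$$

*(b) If $q\ge n/2$, $\operatorname{rank}\Sigma_0\le r$ and $\|\Sigma_0\|\le\lambda$, where $1\le r\le n$, $r^2L=O(q)$ and $\lambda\ge q/n$, then*
$$\|\Sigma-\Sigma_0\|_F^2\lesssim_P\frac{\lambda rq+\lambda^2r^2}{n}.$$

For rank $1\le r=O(q/L)$, part (a) gives $rq/n$. This is the minimax rate, and for $r\le q/2$ the lower bound already holds when $\Sigma_0$ is a projection (Cai, Ma and Wu, 2013).

Part (b) covers "large $q$, small $n$". If the $r$ nonzero eigenvalues are of order $\lambda$, the relative Frobenius error tends to zero whenever $q=o(n\lambda)$ and $r=o(n)$. For boundedly many pervasive factors, with $\lambda\asymp q$, there is no upper limit on $q$.

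## 5. Posterior contraction rates for $\Theta$

Here $q$ is unrestricted, and the true effects need not be Gaussian or independent.

**Assumption 4.** $\Theta_0$ is a fixed matrix with $\|\Theta_0\|\le(nq)^c$ for a constant $c$.

Let $\mathcal I=\sum_j\min\{s_j(\Theta_0)^2,\,n+q\}$. This is the best trade-off between the error of a rank-$r$ approximation and the estimation cost $r(n+q)$.

**Theorem 5.1 (Oracle inequality for $d$-scale priors).** *Consider a $d$-scale prior under Assumptions 1 and 4. If $d>1$, let the truth be in random orientation. With $R=(r_*^2+d)L$,*
$$\|\Theta-\Theta_0\|_F^2\lesssim_P\mathcal I+\sqrt{nqR}+R.$$

Since $r_*\sqrt{nq}\le\mathcal I+\sqrt{nq}$ and $r_*\le2\sqrt{nq}$, the bound for $d=1$ is at most $CL(\mathcal I+\sqrt{nq})$, with no rank assumption.

**Theorem 5.2 (Contraction for the LR-IW prior under arbitrary linear designs).** *Consider the prior (4) under Assumptions 1 and 4, with the truth in random orientation. Suppose that one observes only $y=\mathcal X(\Theta_0)+\varepsilon$, where $\varepsilon$ is standard Gaussian and $\mathcal X$ is any linear map with $\|\mathcal X(A)\|\le\|A\|_F$. Then the posterior given $y$ satisfies*
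$$\|\mathcal X(\Theta-\Theta_0)\|^2\lesssim_Pr_*(n+q)+r_*^2L.$$
*In model (1), where $\mathcal X$ is the identity, this holds in every fixed orientation.*

For rank $1\le r=O((n+q)/L)$ the bound is $r(n+q)$, which is the minimax rate in model (1) (Candès and Plan, 2011). Other choices of $\mathcal X$ give unbalanced linear mixed models, missing entries and reduced-rank regression. No restricted isometry condition is needed.

## 6. Exact rates and suboptimality of the IW, DSIW and matrix-$F$ posteriors

**Theorem 6.1 (Exact contraction rates).** *Let Assumptions 1–3 hold, and let $\Sigma_0$ have bounded rank. Consider one of the following settings.*

*(a) The prior is a $d$-scale prior and $q/\log^2n\to\infty$. Either $\Sigma_0=0$ and $1\le d\le q$ is arbitrary, or $d\asymp q$ and the truth is in random orientation. Put $\kappa=\sqrt d$.*

*(b) The prior is a fixed IW prior and $q\ge n^{1/3}$. Put $\kappa=(nq)^{1/4}$.*

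*Then*
$$\lambda_{\lfloor\kappa/2\rfloor+1}(\Sigma)\gtrsim_P\sqrt{q/n}\qquad\text{and}\qquad\|\Sigma-\Sigma_0\|_F^2\asymp_P\kappa\,q/n.$$
*In setting (a), also $\|\Sigma-\Sigma_0\|\asymp_P\sqrt{q/n}$.*

The last statement shows that the spectral norm cannot detect the dependence on $d$.

**Theorem 6.2 (The matrix-$F$ posterior does not adapt).** *Consider the matrix-$F$ prior with any fixed $\nu>0$, and let $q\to\infty$ with $q=o(n)$. For every $\Sigma_0\succeq0$,*
$$\lambda_{\lfloor q/2\rfloor+1}(\Sigma)\gtrsim_P\sqrt{q/n}.$$
*If $\operatorname{rank}\Sigma_0\le q/4$, then $\|\Sigma-\Sigma_0\|_F^2\gtrsim_Pq^2/n$.*

*Remark.* The following heuristic, which is not used in the proofs, explains the square root. For nearly scalar $\Delta$, the $j$th eigenvalue of an IW matrix is about $\operatorname{tr}\Delta/j^2$. There are then $k\approx(\operatorname{tr}\Delta/\rho)^{1/2}$ factors at or above the detection threshold. Keeping them undetectable costs about $k^2$ in log marginal likelihood, while the volume available to $d$ free scales contributes about $d\log k$. The balance is at $k^2\approx d$.

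## 7. Proofs of the theorems from Sections 4, 5 and 6

We use four standard facts. Here $G$ is a standard Gaussian matrix.

**(F1)** If $\mathcal A$ has Gaussian measure at least $1/2$, then $P\{\operatorname{dist}_F(G,\mathcal A)^2>u\}\le e^{-u/2}$. A 1-Lipschitz function of $G$ exceeds its mean by $\sqrt u$ with probability at most $e^{-u/2}$.

**(F2)** If $G$ is $n\times q$ with $n\ge q$, then all its singular values are within $\sqrt q+u$ of $\sqrt n$, with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001).

**(F3)** Let $g$ be an increasing, piecewise smooth bijection of $(0,\infty)$. By Weyl's integration formula, $A\mapsto g(A)$ has Jacobian $J_g(A)=\prod_{i\le j}g[x_i,x_j]$. Here the $x_i$ are the eigenvalues of $A$, and $g[\cdot,\cdot]$ is the divided difference. Hence $E_h\{h(g(A))J_g(A)/h(A)\}=1$ for every positive density $h$ on positive definite matrices.

**(F4)** If $O$ is Haar on $O(l)$, $G$ is $l\times l$ and $F$ is convex, then $EF(O)\le EF(\sqrt{3/l}\,G)$. This comparison goes back to Marcus and Pisier (1981). It follows from the polar decomposition and Jensen's inequality, because Hölder's inequality gives $E\operatorname{tr}(G^TG)^{1/2}\ge l^3/\sqrt{l^2(2l+1)}\ge l^{3/2}/\sqrt3$.

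### 7.1. Three technical lemmas

Let $S_t(\Sigma)=\sum_jt\lambda_j(\Sigma)/(1+t\lambda_j(\Sigma))$, and let $\operatorname{tr}_k\Delta$ be the sum of the $q-k$ smallest eigenvalues of $\Delta$. The first lemma is an anisotropic relative of the hard-edge estimates of Szarek (1991).

**Lemma 7.1.** *Let $\Sigma\sim IW(\nu_q,\Delta)$ with $\nu\ge2$. For $t,\theta>0$ and $0\le k<q$,*

*(a) $E(1+\theta)^{S_t^2/2}\le\exp(\theta t\operatorname{tr}\Delta/2)$;*

*(b) $P\{\lambda_{k+1}(\Sigma)\le1/t\}\le\exp\{3(k+\nu)^2-t\operatorname{tr}_k\Delta/16\}$.*

*Proof.* Let $\omega_j$ be the eigenvalues of $\Omega$. Put $h_j=t/(t+\omega_j)$, so that $S_t=\sum h_j$, and put $T=\operatorname{tr}\{\Delta\min(\Omega,t)\}$.

Apply (F3) to the density (2) with $g(\omega)=\omega+\theta t\omega/(t+\omega)$. We have $g[\omega_i,\omega_j]=1+\theta h_ih_j\ge(1+\theta)^{h_ih_j}$ and $\Omega\preceq g(\Omega)\preceq\Omega+\theta\min(\Omega,t)$. Therefore
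$$E\exp\{\tfrac12S_t^2\log(1+\theta)-\theta T/2\}\le1.\tag{6}$$
Since $T\le t\operatorname{tr}\Delta$, this proves (a).

Next take $g(\omega)=\omega-\min(\omega,t)/2$, and let $\ell=\#\{j:\omega_j<t\}$. For $\omega_i\le\omega_j$, the divided difference equals $1$ if $\omega_i\ge t$. Otherwise it is at least $1-\frac12\min(1,t/\omega_j)\ge4^{-h_j}$. Also $g(\omega_j)/\omega_j\ge4^{-h_j}$. So (F3) gives
$$E\exp\{T/4-(\ell+\nu)S_t\log4\}\le1.$$
Combining this with (6) at $\theta=1/4$ by the Cauchy–Schwarz inequality yields
$$E\exp\{T/16+\tfrac14S_t^2\log\tfrac54-(\ell+\nu)S_t\log2\}\le1.$$
The terms involving $S_t$ sum to at least $-3(\ell+\nu)^2$. On the event in (b), $\ell\le k$ and $T\ge t\operatorname{tr}_k\Delta$. Markov's inequality finishes the proof. ∎

For a probability measure $\mu$ on a Euclidean space, put $\Phi(\mu)=\log\iint e^{5\langle x,x'\rangle}\mu(dx)\mu(dx')$. The next proof adapts the quadratic replica coupling of Guerra and Toninelli (2002).

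**Lemma 7.2.** *Let $\phi$ be the standard Gaussian density. If $\mu_0$ and $\mu_1$ have finite second moments, then*
$$KL(\mu_0*\phi\,\|\,\mu_1*\phi)\le\tfrac12\{\Phi(\mu_0)+\Phi(\mu_1)\}.$$

*Proof.* Fix $0<s\le1$. Let $p_i=\phi Z_i$ be the density of $\sqrt s\,x+G$ for $x\sim\mu_i$. Let $\hat x_i$ be the corresponding posterior mean of $x$, and let $\varphi(s)=KL(p_0\|p_1)$. Expectations below are under $p_0$. The mismatched-estimation identity of Verdú (2010) states that $\varphi$ is absolutely continuous, with $\varphi'(s)=\frac12E\|\hat x_0-\hat x_1\|^2$.

Let $w_i$ be the average of $e^{4s\langle x,x'\rangle}$ over two independent draws from the $i$th posterior. Then $4s\|\hat x_i\|^2\le\log w_i$, and
$$E(Z_i^2w_i/Z_0)=\int\phi Z_i^2w_i=\iint e^{5s\langle x,x'\rangle}d\mu_i\,d\mu_i\le e^{s\Phi(\mu_i)}.$$
Since $E\log Z_0\ge0$, Jensen's inequality gives $4sE\|\hat x_i\|^2\le s\Phi(\mu_i)+2KL(p_0\|p_i)$. Hence
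$$\varphi'(s)\le\tfrac14\{\Phi(\mu_0)+\Phi(\mu_1)\}+\varphi(s)/(2s).$$
Convexity of $KL$ gives $\varphi(s)=O(s)$. Integrating $(\varphi/\sqrt s)'$ over $(0,1]$ proves the claim. ∎

For fixed $\Theta_0$, let $f_0$ be the density of $U\Theta_0V^T+E_0$, with $U,V$ Haar. Let $f_\Delta$ be the density of $Y$ given $\Delta$ in the working model.

**Lemma 7.3.** *Let $\nu\ge2$, let $\Theta_0$ satisfy Assumption 4, and put $r=\#\{j:s_j(\Theta_0)^2>\sqrt{nq}/50\}$, so that $r\le50r_*$. Let $b\ge1$, $0\le\epsilon\le1$ and $\tau I\preceq\Delta\preceq(1+\epsilon)\tau I$. Suppose that either*

*(i) $r\le\min(n,q)/2$ and $(10nq)^{-3}\le\tau\le b^2\min(\rho,1)/(1000q)$, or*

*(ii) $\tau=(10nq)^{-3}$ and $b=1$.*

*Then $KL(f_0\|f_\Delta)\le C(b^2+r_*^2+r^2L+rq\epsilon)$.*

*Proof.* Assume (i) first. Write $\sigma_j=s_j(\Theta_0)$ and $\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. Put $\gamma=2\tau q/b^2\le\min(\rho,1)/500$. Blocks of dimension zero are omitted.

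*Step 1: splitting the prior.* Write $\Omega=V\operatorname{diag}(\Omega_1,\Omega_2)V^T$, where $\Omega_1$ is $r\times r$ and carries the $r$ smallest eigenvalues. Let $\omega_{1i}$ and $\omega_{2j}$ be the eigenvalues of the two blocks. Apply Weyl's formula in dimensions $q$, $r$ and $q-r$. It shows that Lebesgue measure $d\Omega$ is a constant multiple of the image of
$$|\Omega_2|^r\,\chi\;dV\,d\Omega_1\,d\Omega_2,\qquad\chi=\prod_{i,j}(1-\omega_{1i}/\omega_{2j})_+\le1,$$
where $dV$ is Haar probability measure. Let $\Delta_1,\Delta_2$ be the diagonal blocks of $V^T\Delta V$. Then the law (2) is the image of
$$c'\,w(V)\,\chi\;dV\;W_r(d\Omega_1;\nu+r-1,\Delta_1^{-1})\;W_{q-r}(d\Omega_2;\nu_q+r,\Delta_2^{-1}),\tag{7}$$
where $c'$ does not depend on $\Delta$ and
$$w=|\Delta|^{\nu_q/2}|\Delta_1|^{-(\nu+r-1)/2}|\Delta_2|^{-(\nu_q+r)/2}.$$
For $\Delta=I$ we have $w=1$. Since (7) has mass one and $\chi\le1$, it follows that $c'\ge1$.

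The function $w$ is homogeneous of degree zero in $\Delta$. After scaling to $\tau=1$ we have $|\Delta_2|\le|\Delta|$, so
$$w\ge|\Delta|^{-r/2}|\Delta_1|^{-(\nu+r-1)/2}\ge e^{-Crq\epsilon}.$$
In the next two steps, probabilities refer to the two Wishart laws in (7).

*Step 2: the small eigenvalues of $\Sigma$.* Write $\Gamma=\Omega_2^{-1}=\Delta_2^{1/2}W^{-1}\Delta_2^{1/2}$, with $W$ standard Wishart. Let $t=b^2/q$. Lemma 7.1(a) with $\theta=1$ gives
$$P\{t\operatorname{tr}(W+tI)^{-1}>2b\}\le e^{b^2/2}\,2^{-2b^2}<1/2.$$
The translation $W\mapsto W+tI$ multiplies the Wishart density by at least $e^{-b^2/2}$. Hence
$$\mathcal E_2=\{\|W^{-1}\|\le q/b^2,\ \operatorname{tr}W^{-1}\le2q/b\}$$
has probability at least $\frac12e^{-b^2/2}$. On this event, $\|\Gamma\|\le\gamma$ and $\operatorname{tr}\Gamma\le2b\gamma$.

*Step 3: the large eigenvalues.* Let $\eta=(nq)^{-C_1}$, with $C_1$ a large constant. Let $\mathcal E_1$ be the event that $\Omega_1$ is entrywise within $\eta$ of $n\Lambda^{-2}$. On $\mathcal E_1$, the eigenvalues of $\Omega_1$ lie between two fixed powers of $nq$, and
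$$\|\Omega_1\|\le1/(5\gamma).\tag{8}$$
In particular $\operatorname{tr}(\Delta_1\Omega_1)\le b^2$. The Wishart density is therefore at least $e^{-b^2-Cr^2L}$ on $\mathcal E_1$, which has volume $(2\eta)^{r(r+1)/2}$. So $P(\mathcal E_1)\ge e^{-b^2-Cr^2L}$. On $\mathcal E_1\cap\mathcal E_2$,
$$\chi\ge\exp(-2\operatorname{tr}\Omega_1\operatorname{tr}\Gamma)\ge e^{-rb}.$$

By the Bartlett decomposition, $\Theta V=(U_1T\Omega_1^{-1/2},\ \Theta_2)$. Here $U_1$ is a uniform $n\times r$ orthonormal frame, and $\Theta_2$ has i.i.d. $N(0,\Gamma)$ rows. The matrix $T$ is upper triangular with independent entries $T_{ii}\sim\chi_{n-i+1}$ and $T_{ij}\sim N(0,1)$. Given $(V,\Omega_1,\Omega_2)$, these three matrices are independent.

The density of $T_{ii}$ is at least $ce^{-r}$ on $[\sqrt n,\sqrt n+\eta]$. So the event $\mathcal E_3$ that $T$ is entrywise within $\eta$ of $\sqrt nI$ has probability at least $e^{-Cr^2L}$. For large $C_1$, we have $\|T\Omega_1^{-1/2}-\Lambda\|_F\le1$ on $\mathcal E_1\cap\mathcal E_3$.

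All these bounds are uniform in $V=(V_1,V_2)$. Consequently,
$$f_\Delta\ge e^{-C(b^2+r^2L+rq\epsilon)}f_1,\tag{9}$$
where $f_1$ is the density of $U_1\Lambda V_1^T+x+E$ under the following law. The pair $(U_1,V)$ is uniform. Given this pair, $xV=(x_1,\Theta_2)$, where $\|x_1\|_F\le1$ and $W$ is conditioned on $\mathcal E_2$. Call this conditional law of $x$ $\mu_1$.

*Step 4: the remainders.* The density $f_0$ has the same form. Its conditional law $\mu_0$ is that of a matrix with singular values $\sigma_{r+1},\sigma_{r+2},\dots$, rotated uniformly in the orthogonal complements of $U_1$ and $V_1$. By (9), convexity of $KL$ and Lemma 7.2, it remains to bound $\Phi(\mu_0)$ and $\Phi(\mu_1)$.

Under $\mu_0\otimes\mu_0$, the product $\langle x,x'\rangle$ has the law of $\sum_{i,j}\sigma_{r+i}\sigma_{r+j}O_{ij}O'_{ij}$. Here $O$ and $O'$ are independent Haar matrices of orders $n-r\ge n/2$ and $q-r\ge q/2$. Apply (F4) twice, and use $(1-z)^{-1/2}\le e^z$ for $0\le z\le1/2$:
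$$e^{\Phi(\mu_0)}\le\prod_{i,j>r}\Big(1-\frac{900\,\sigma_i^2\sigma_j^2}{nq}\Big)^{-1/2}\le e^{900r_*^2}.$$

For $\mu_1$, integrating out the Gaussian rows gives
$$e^{\Phi(\mu_1)}\le e^5\,E|I-25\Gamma\Gamma'|^{-n/2}\le e^5\,E\exp\{25n\operatorname{tr}(\Gamma\Gamma')\}.\tag{10}$$
Write $\operatorname{tr}(\Gamma\Gamma')=\operatorname{tr}(W^{-1}B)$, with $B=\Delta_2^{1/2}\Gamma'\Delta_2^{1/2}$. Then $\|W^{-1}\|\|B\|\le\gamma^2$ and $\operatorname{tr}W^{-1}\operatorname{tr}B\le4b^2\gamma^2$. The eigenvectors of $W$ remain Haar given $\mathcal E_2$. By (F4), the last expectation in (10) is at most
$$E\prod_{i,j}\{1-300\,\lambda_i(W^{-1})\lambda_j(B)/\rho^2\}^{-1/2}\le e^{1200b^2\gamma^2/\rho^2}\le e^{b^2}.$$
This proves the lemma under (i).

*Case (ii).* If $r\le\min(n,q)/2$, then (i) applies. Otherwise repeat the argument with $r$ replaced by $\min(n,q)\le2r$ and with $\Lambda_{jj}=\max\{\sigma_j,(nq)^{-1/2}\}$. Now $\|\Omega_1\|\le2n^2q$ on $\mathcal E_1$, so (8) still holds and Steps 1–3 are unchanged. In Step 4, $\|x\|_F\le1$ under $\mu_0$, so $\Phi(\mu_0)\le5$. In (10), $25n\operatorname{tr}(\Gamma\Gamma')\le50n\gamma^2\le1$. ∎

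### 7.2. From the working model to the true model

By the observation after Definition 2.3, we may put the truth in random orientation in all the upper-bound proofs and in the proof of Theorem 6.1. When $\Theta_0$ is random, $f_0$ is defined conditionally on its singular values. Concavity of $N$ gives $EN(\Theta_0^T\Theta_0/n)\le N(\Sigma_0)$, and the norm bound of Assumption 4 holds with probability tending to one.

Let $\mathbb P$ be the joint law of $(Y,\Theta,\Sigma,\Delta)$ in the working model, and let $f$ be its density of $Y$. Put $\mathcal L=\log_+\{f_0(Y)/f(Y)\}$. The conditional law of the parameters given $Y$ is the same under $\mathbb P$ and $\mathbb Q$. Hence, for every event $F$ determined by $(Y,\Theta,\Sigma,\Delta)$ and every $u\ge0$,
$$\mathbb Q(F)\le\mathbb Q(\mathcal L>u)+e^u\,\mathbb P(F).\tag{11}$$
This is the usual change of measure in posterior contraction theory (Ghosal and van der Vaart, 2017), applied here to the rotation-averaged truth. In particular, for $R\ge1$,
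$$\mathcal L\lesssim_PR\ \text{ and }\ \mathbb P(V_n>u)\le Ce^{-u/2}\text{ for all }u>0\quad\Longrightarrow\quad V_n\lesssim_PR.\tag{12}$$

Restricting the mixture $f$ to a set $\mathcal D$ of scale matrices gives
$$\mathcal L\le-\log\mathbb P(\Delta\in\mathcal D)+\mathcal L',\tag{13}$$
where $\mathcal L'\ge0$ has mean at most $1+\sup_{\Delta\in\mathcal D}KL(f_0\|f_\Delta)$ under $f_0$.

Take $\mathcal D=\{\tau_0I\preceq\Delta\preceq(1+1/q)\tau_0I\}$, with $\tau_0=(10nq)^{-3}$. Its prior mass is at least $e^{-CdL}$. Lemma 7.3(ii) then gives
$$\mathcal L\lesssim_P(r_*^2+d)L\tag{14}$$
for $d$-scale priors, and for the LR-IW prior with $d=1$.

Under the LR-IW prior, $E_{\mathbb P}\exp\{(nq)^2\tau/2\}=2^\alpha$. Lemma 7.1(a) with $t=n$ and $\theta=nq$ therefore gives $\mathbb P(LS_n^2>u)\le2^\alpha e^{-u/2}$. By (12) and (14),
$$S_n(\Sigma)\lesssim_Pr_*,\qquad\tau\lesssim_Pr_*^2L/(nq)^2.\tag{15}$$

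The last lemma turns such bounds into bounds on $\Sigma-\Sigma_0$. For $q\le n/2$, let
$$\mathcal A=\{G:\ \max_j|s_j(G)-\sqrt n|\le4\sqrt q,\ \ \|G\|_F^2\ge nq-4\sqrt{nq}\}.$$
By (F2) and Chebyshev's inequality, $\mathcal A$ has Gaussian measure at least $1/2$. Under $\mathbb P$, the matrix $Z=YK^{-1/2}$ is standard Gaussian and independent of $\Sigma$. By (F1) and (12), the bound $\mathcal L\lesssim_PR$ therefore implies
$$\operatorname{dist}_F(Z,\mathcal A)^2\lesssim_PR.\tag{16}$$

**Lemma 7.4.** *Let $q\le n/2$, and suppose that (16) holds for some $R\ge1$. Let $a_1\ge\dots\ge a_q$ be the singular values of $H=K_0^{1/2}K^{-1/2}$. There are random variables $1\le\xi\lesssim_P1$ and $e_j\ge0$ such that*
$$|a_j-1|\le\xi\rho+e_j,\qquad\sum_je_j^2\lesssim_PR/n.\tag{17}$$
*Moreover,*
$$\sum_j(a_j-1)^2\lesssim_P\rho^2\big(r_*+\min\{\sqrt R,\,N(\Sigma)\}\big)+R/n.\tag{18}$$
*Under Assumption 2, if $1/a_q\lesssim_P1$, then the bound (18) also holds for $\|\Sigma-\Sigma_0\|_F^2$.*

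*Proof.* Write $Z=G+D$, with $G\in\mathcal A$ and $\|D\|_F^2\lesssim_PR$. Under $\mathbb Q$, the matrix $Z_0=YK_0^{-1/2}$ is standard Gaussian, and $Z=Z_0H$. With probability tending to one, the singular values of $Z_0$ lie in $[\sqrt n/4,\,2\sqrt n]$.

We have $s_j(Z)=a_j\zeta_j$ for some $\zeta_j\in[s_q(Z_0),s_1(Z_0)]$, and $\max_j|\zeta_j-\sqrt n|\lesssim_P\sqrt q$. Put $e_j=4|s_j(Z)-s_j(G)|/\sqrt n$. Mirsky's inequality gives $\sum e_j^2\le16\|D\|_F^2/n$, and (17) follows.

Since $HH^T\preceq K_0$ and $H^TH\succeq K^{-1}$, we have $a_j-1\le\lambda_j(\Sigma_0)$ and $1-a_{q+1-j}\le\lambda_j(\Sigma)$. Also $\min(\lambda,\xi\rho+e)\le\xi\rho\min(1,\lambda/\rho)+e$. Together with (17), these give
$$\sum(a_j-1)_+\lesssim_P\rho(r_*+\sqrt R),\qquad\sum(a_j-1)_+^2\lesssim_P\rho^2r_*+R/n,$$
$$\sum(1-a_j)_+^2\lesssim_P\rho^2N(\Sigma)+R/n.$$
This proves (18) with $N(\Sigma)$.

For the other bound, note that $\|Z\|_F\ge\sqrt{nq}-4-\|D\|_F$. Hence $(\|Z_0\|_F^2-\|Z\|_F^2)_+\lesssim_P\sqrt{nqR}$. On the other hand,
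$$\|Z_0\|_F^2-\|Z\|_F^2=\operatorname{tr}\{Z_0^TZ_0(I-HH^T)\}\ge\frac n{16}\sum(1-a_j^2)_+-4n\sum(a_j^2-1)_+.$$
Therefore $\sum(1-a_j)_+\lesssim_P\rho(r_*+\sqrt R)+R/n$. By (17), $(1-a_j)_+^2\le2\xi\rho(1-a_j)_++e_j^2$. Summing over $j$ completes (18).

Finally,
$$\Sigma-\Sigma_0=K_0^{1/2}\{(HH^T)^{-1}-I\}K_0^{1/2},\tag{19}$$
and $|a^{-2}-1|\le2|a-1|\max(1,a^{-2})$. This gives the last assertion. ∎

### 7.3. Proof of Theorem 4.1

By (14), condition (16) holds with $R=(r_*^2+d)L$. Since $q=o(n)$ and $R=o(n)$, (17) shows that $a_q\to1$ in probability. Now apply Lemma 7.4 and use $r_*\le\sqrt R$. ∎

### 7.4. Proof of Theorem 4.2

Let $R=r_*^2L$. Both $N(\Sigma)$ and the number of eigenvalues above $1/n$ are at most $2S_n(\Sigma)$. By (15) they are $\lesssim_Pr_*$.

(a) By Lemma 7.4 and $a_q^{-2}\le1+\|\Sigma\|$, it suffices to show that $\|\Sigma\|\lesssim_P1$. The first formula in (5) gives $\|\Theta\|\lesssim_P\sqrt n$. The second gives $\|\Sigma\|\le(\tau+\|\Theta\|^2)/\lambda_q(W)$, with $W\sim W_q(\nu_q+n,I)$. This $W$ dominates a $W_q(n,I)$ matrix, so $\lambda_q(W)\gtrsim_Pn$ by (F2). The bound on $\tau$ in (15) finishes the proof.

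(b) Now $R=O(q)$. Put $X=\Theta-\Theta_0$. Theorem 5.2, whose proof does not use the present theorem, gives $\|X\|_F^2\lesssim_Prq$.

Under $\mathbb P$, the matrix $Y-\Theta$ is standard Gaussian. So (F1), (F2) and (12) give $\|X\|\le\|E_0\|+\|Y-\Theta\|\lesssim_P\sqrt q$. We also have
$$\|\Theta_0\|^2\lesssim_Pn\lambda,\qquad\|\Theta_0^T\Theta_0-n\Sigma_0\|_F\lesssim_Pr\lambda\sqrt n,\qquad\tau q\lesssim_P1.$$
Let $\Psi=\tau I+\Theta^T\Theta$. Use $\|\Theta^T\Theta-\Theta_0^T\Theta_0\|_F\le(2\|\Theta_0\|+\|X\|)\|X\|_F$ and $q\le n\lambda$ to get
$$\|\Psi-n\Sigma_0\|_F\lesssim_P\sqrt{n\lambda rq}+r\lambda\sqrt n,\qquad\operatorname{tr}\Psi\lesssim_Pnr\lambda.$$
By (5) and the IW moment formulas, $\Sigma$ has conditional mean $\Psi/(n+\nu-2)$. The conditional variance of $\Sigma_{ij}$ is at most $C\Psi_{ii}\Psi_{jj}/n^3$. These variances sum to at most $C(\operatorname{tr}\Psi)^2/n^3\lesssim_Pr^2\lambda^2/n$, and the claim follows. ∎

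### 7.5. Proof of Theorem 5.1

Let $k=\#\{j:s_j(\Theta_0)^2>n+q\}$. Write $\Theta=\Theta'+\Theta''$, where $\Theta'$ is the best rank-$k$ approximation, and split $\Theta_0$ in the same way. Then $\mathcal I=k(n+q)+\|\Theta_0''\|_F^2$.

Under $\mathbb P$, the matrix $Y-\Theta$ is standard Gaussian and independent of $\Theta$. The set of matrices $G$ with
$$\|G\|\le4\sqrt{n+q},\qquad\|G\|_F^2\ge nq-4\sqrt{nq},\qquad|\langle G,\Theta''\rangle|\le3\|\Theta''\|_F$$
has Gaussian measure at least $1/2$. By (F1), (12) and (14), we can write $Y-\Theta=G+D$, with $G$ in this set and $\|D\|_F^2\lesssim_PR$.

Put $X=\Theta-\Theta_0$. Then $X+G=E_0-D$, so
$$\|X\|_F^2=\big(\|E_0-D\|_F^2-\|G\|_F^2\big)-2\langle X,G\rangle.$$
The positive part of the bracket is $\lesssim_P\sqrt{nqR}+R$.

Let $v=\|X\|_F+\|\Theta_0''\|_F$. Optimality of $\Theta'$ gives $\|\Theta''\|_F\le v$ and $\|\Theta'-\Theta_0'\|_F\le2v$. Decompose $X=(\Theta'-\Theta_0')+\Theta''-\Theta_0''$. The three terms satisfy
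$$|\langle\Theta'-\Theta_0',G\rangle|\le8v\sqrt{2k(n+q)},\qquad|\langle\Theta'',G\rangle|\le3v,$$
$$|\langle\Theta_0'',G\rangle|\le|\langle\Theta_0'',E_0\rangle|+\|\Theta_0''\|_F(\|D\|_F+\|X\|_F).$$
Given the truth, $\langle\Theta_0'',E_0\rangle$ is centred normal with variance at most $\mathcal I$. Hence
$$\|X\|_F^2\lesssim_P\sqrt{nqR}+R+(1+\sqrt{\mathcal I})\big(\|X\|_F+\sqrt{\mathcal I}+\sqrt R\big).$$
Solving this quadratic inequality proves the theorem. ∎

### 7.6. Proof of Theorem 5.2

Let $R=r_*^2L$. The argument for (14) gives $KL(f_0\|f)\le CR$. In both the true and the working model, $y$ has the law of $\mathcal X(Y)+(I-\mathcal X\mathcal X^*)^{1/2}\varepsilon'$, with $\varepsilon'$ an independent standard Gaussian vector. By data processing, the same $KL$ bound holds for $y$. So (12) and (15) hold for the posterior given $y$.

Let $Q$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $1/n$, so that $\operatorname{rank}Q\le2S_n$. Under $\mathbb P$ and given $\Sigma$, the norm $\|\Theta(I-Q)\|_F$ is a 1-Lipschitz function of a standard Gaussian matrix, with mean at most $\sqrt{2S_n}$. Therefore $\|\Theta(I-Q)\|_F^2\lesssim_PR$.

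Let $\Theta_0'$ retain the singular values of $\Theta_0$ above $(nq)^{1/4}$. Its rank is at most $r_*$, and $\|\Theta_0-\Theta_0'\|_F^2\le r_*\sqrt{nq}$. Thus $\Theta-\Theta_0=X'+X''$, where $X'=\Theta Q-\Theta_0'$ and
$$\operatorname{rank}X'\lesssim_Pr_*,\qquad\|X''\|_F^2\lesssim_Pr_*(n+q)+R.\tag{20}$$

Define the 1-Lipschitz seminorm
$$w_k(g)=\sup\{\langle g,u\rangle:\ u=\mathcal X(A),\ \operatorname{rank}A\le k,\ \|u\|\le1\}.$$
We claim that $Ew_k(\varepsilon)\le C\sqrt{k(n+q)}$, whatever $\mathcal X$ is.

Write $A=A_1A_2^T$. The half-spaces $\{g:\langle g,\mathcal X(A_1A_2^T)\rangle>0\}$ are defined by one quadratic inequality in $k(n+q)$ parameters. Their VC dimension is therefore at most $v=Ck(n+q)$ (Goldberg and Jerrum, 1995). A class of VC dimension at most $v$ has $\eta$-packing numbers at most $(C/\eta)^{v}$ in $L_1$ of any probability measure (Haussler, 1995). For unit vectors $u,u'$, the corresponding half-spaces differ on a set of Gaussian measure at least $\|u-u'\|/\pi$. So the unit vectors in the definition of $w_k$ have Euclidean packing numbers at most $(C/\eta)^{v}$. Dudley's entropy integral proves the claim.

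Take $k=\lceil Mr_*\rceil$, with $M$ so large that $\operatorname{rank}X'\le k$ with probability close to one. We have $\mathcal X(X')=\varepsilon-(y-\mathcal X(\Theta))-\mathcal X(X'')$. On that event, therefore,
$$\|\mathcal X(X')\|=w_k(\mathcal X(X'))\le w_k(\varepsilon)+w_k(y-\mathcal X(\Theta))+\|X''\|_F.$$
Under $\mathbb P$, the residual $y-\mathcal X(\Theta)$ is standard Gaussian. By the claim, (F1) and (12), the first two terms are $\lesssim_P\sqrt{k(n+q)}+\sqrt R$. Together with (20), this proves the theorem. ∎

### 7.7. Proof of Theorem 6.1

Let $r_0=\operatorname{rank}\Sigma_0$ and $k=\lfloor\kappa/2\rfloor$. For $M>0$, put $B_M=\{\lambda_{k+1}(\Sigma)\le\rho/M\}$. In both settings, $k+1-r_0\ge\kappa/4$ for large $n$. By the Eckart–Young theorem,
$$\|\Sigma-\Sigma_0\|_F^2\ge\tfrac14\kappa\,\lambda_{k+1}(\Sigma)^2,\qquad\|\Sigma-\Sigma_0\|\ge\lambda_{k+1}(\Sigma).$$
All the lower bounds therefore follow once $\limsup_n\mathbb Q(B_M)\to0$ as $M\to\infty$.

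*Setting (a).* Put $\tau=\rho d/q$, so that $1/n\le\tau\to0$. The set $\mathcal D=\{\tau\le\delta_g\le2\tau\text{ for all }g\}$ has prior mass at least $(c\tau^\alpha)^d$.

Apply Lemma 7.3(i) with $b^2=1000d$ and $\epsilon=1$. Its bound is $O(d)$, because either $r=0$, or $r\le r_0$ and $d\asymp q\ge L$. By (13),
$$\mathcal L\le\alpha d\log(1/\tau)+\mathcal L'',\qquad0\le\mathcal L''\lesssim_Pd.\tag{21}$$

We next bound $\mathbb P(B_M)$ with the same leading term. Remove the $k$ largest diagonal entries of $\Delta$. Each block has at least $q/(2d)$ entries, so at most $\ell=\lfloor4kd/q\rfloor\le2d/\sqrt q$ blocks lose more than half of theirs. Thus
$$\operatorname{tr}_k\Delta\ge\frac q{4d}\sum_{g\in J}\delta_g$$
for some set $J$ of $d-\ell$ blocks. Assumption 1 gives $Ee^{-s\delta_g}\le Cs^{-\alpha}$. Apply Lemma 7.1(b) with $t=M/\rho$, and sum over the at most $2^d$ sets $J$:
$$\mathbb P(B_M)\le e^{Cd}(\tau/M)^{\alpha(d-\ell)}\le e^{C'd}\,\tau^{\alpha d}\,M^{-\alpha(d-\ell)}.\tag{22}$$
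The last step uses $\ell\log(1/\tau)\le2d\log n/\sqrt q=o(d)$.

In (11), the powers of $\tau$ from (21) and (22) cancel. For every $\eta>0$, all $M\ge1$ and large $n$, this gives
$$\mathbb Q(B_M)\le\eta+e^{C_\eta d}M^{-\alpha d/2}.$$
The lower bounds follow.

For the upper bounds we use Lemma 7.4 twice. By (21), condition (16) holds with $R=d\log n$. By (17), the number of indices with $|a_j-1|>2\xi\rho$ is then $\lesssim_Pd\log n/q=o(\kappa)$.

The quadratic forms of $K$ and $(HH^T)^{-1}$ agree on $\ker\Sigma_0$. Interlacing therefore gives $1+\lambda_{j+r_0}(\Sigma)\le a_{q+1-j}^{-2}$. Taking $j=k+1-r_0\ge\kappa/4$ shows that $\lambda_{k+1}(\Sigma)\lesssim_P\rho$. So for each $\eta>0$ there is a small $M$ with $\mathbb Q(B_M)\ge1-\eta$ for large $n$.

Under $\mathbb P$, the matrix $Z$ is independent of $B_M$. Apply (11) to $B_M\cap\{\operatorname{dist}_F(Z,\mathcal A)^2>u\}$, and use (21), (22) and (F1). The powers of $\tau$ cancel again, and
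$$\mathbb Q\{\operatorname{dist}_F(Z,\mathcal A)^2>u\}\le2\eta+e^{C_\eta d-u/2}.$$
Thus (16) holds with $R=d$. Now (17) gives $\max_j|a_j-1|\lesssim_P\rho$, and (19) gives the spectral-norm bound. Lemma 7.4 gives
$$\|\Sigma-\Sigma_0\|_F^2\lesssim_P\rho^2\sqrt d+d/n\le2\kappa q/n.$$

*Setting (b).* Here $\kappa\le q$ and $\kappa^2=q/\rho=o(n)$. Lemma 7.3(i) with $b^2=1000\tau\kappa^2$ and $\epsilon=0$ gives $\mathcal L\lesssim_P\kappa^2$. So $a_q\to1$ by (17), and Lemma 7.4 gives the upper bound $\rho^2\kappa+\kappa^2/n\le2\kappa q/n$.

Since $k\le q/2$, Lemma 7.1(b) gives $\mathbb P(B_M)\le\exp(C\kappa^2-M\tau\kappa^2/32)$. The lower bounds follow from (11). ∎

### 7.8. Proof of Theorem 6.2

Since $K_0\succeq I$, (F2) shows that $Y^TY\succeq n(1-8\rho)I$ with probability tending to one. Fix such a $Y$ and let $M>1$.

Let $g$ be the piecewise linear map with $g(0)=0$, $g(\rho/M)=\rho$ and $g(x)=x$ for $x\ge2\rho$. Its slopes are at least $1/2$, and $0\le g(x)-x\le\rho$. Let $B=\{\lambda_{\lfloor q/2\rfloor+1}(\Sigma)\le\rho/M\}$. On $B$, at least $q/2$ eigenvalues lie where $g$ has slope $M$, so
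$$J_g(\Sigma)\ge M^{q^2/8}\,2^{-q^2}.$$

Replacing $\Sigma$ by $g(\Sigma)$ multiplies the prior density (3) by at least $M^{-q/2}e^{-Cq^2}$.

An eigenpair $(x,u)$ of $\Sigma$ contributes $-\frac n2\log(1+x)-\|Yu\|^2/\{2(1+x)\}$ to the log-likelihood. For $x\le2\rho$, the derivative of this contribution is
$$\frac{\|Yu\|^2-n(1+x)}{2(1+x)^2}\ge-5n\rho.$$
So the likelihood is multiplied by at least $e^{-5nq\rho^2}=e^{-5q^2}$.

Applying (F3) to the posterior density gives
$$\Pi(B\mid Y)\le e^{Cq^2}M^{q/2-q^2/8}.$$
This tends to zero for a large fixed $M$. The Frobenius bound follows from the Eckart–Young theorem. ∎

## 8. Discussion

Priors with identical marginal distributions for each variance and each correlation can have polynomially different contraction rates at a singular covariance matrix. In the model studied here, the difference is governed by the number of free scales. One small global scale keeps conditional conjugacy and gives minimax rank adaptation over the ranges in Theorems 4.2 and 5.2.

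The results have several limits.

- The noise is Gaussian with known covariance. Unknown, unequal noise variances would break the rotational symmetry used in the proofs.
- For $d>1$ and $\Sigma_0\ne0$, and for general designs, the theorems concern a randomly oriented truth. Coordinate-aligned truths may behave differently.
- The lower bounds concern the posterior distribution. They make no claim about the posterior mean.
- For $d=o(q)$ and $\Sigma_0\ne0$, only the upper bound of Theorem 4.1 is proved, and its logarithmic factor may be unnecessary.
- No claim is made about the mixing time of the Gibbs sampler under (4).
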